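\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Ass}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ws}{\overline{w}^{*}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\TE}{\mathrm{TE}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Minimax Tracking Error for Streaming Data\\ Via Curvature Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning from streaming data can be posed as tracking the minimizer of a weighted average of past losses, with $E$ gradients of that average available per time step. Gradient descent has tracking error (TE) $\mathcal{O}(1/t)$ under uniform weights, and $E$ affects only the constant. In this work, we determine the best TE that any algorithm can attain with the same gradients, for strongly convex losses with Lipschitz Hessians in dimension $d\ge E$. For $t\ge d$, it is of order $1/t$ for deterministic algorithms with $E=1$, of order $d^{1/3}t^{-4/3}$ for randomized algorithms with $E=1$, and of order $d^{E}t^{-(E+1)}$ for every $2\le E\le d$. For $t\le d$, no algorithm improves on $1/t$. The same formulas give the optimal error floor under a discount factor $\gamma$, with $1/(1-\gamma)$ in place of $t$. The lower bounds use only quadratic losses, and they match the upper bounds up to factors independent of $t$, $d$ and $\gamma$.
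\end{abstract}

\section{Introduction}
A model trained on a data stream has to be refitted whenever a sample arrives, and the time between arrivals limits the work that can go into each refit. Ul Abrar, Michelusi and Larsson \cite{src} capture this by letting the objective $F_t$ be a weighted average of the first $t$ sample losses. At time $t$, an agent evaluates $\nabla F_t$ at $E$ points and outputs a model $w_t$. Its tracking error (TE) is the distance from $w_t$ to
\[
\ws_t=\arg\min_{w\in\R^d}F_t(w).
\]
For gradient descent (GD), they prove a TE of $\mathcal{O}(1/t)$ under uniform weights and a floor of $\mathcal{O}(1-\gamma)$ under a discount factor $\gamma$. They remark that the first rate cannot be improved, because a sum appearing in their upper bound has this order. This leaves open what other algorithms can do with the same $E$ gradients.

The decentralized extensions \cite{dec,dist} have tracking terms of the same orders. For generic time-varying objectives, lower bounds for first-order methods were obtained in \cite{madden}, in infinite dimension. Prediction--correction methods reach errors of higher order in the sampling period \cite{simonetto,kamijima}, but they need the objective to vary smoothly in time, and consecutive samples of a stream may be unrelated. Rates of higher order in $1/t$ are obtained in \cite{lisong} when derivatives of the solution map can be evaluated from a streaming statistic. Reusing an old Hessian is likewise well understood when Hessians can be queried \cite{lazy}. Here, curvature has to be inferred from the same few gradients that do the tracking.

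In this work, we find the minimax TE for every budget $1\le E\le d$. Temporal weighting makes the Hessian drift as slowly as the minimizer, so the Hessian can be learned across time steps. The resulting rates under uniform weights are as follows.
\begin{center}
\begin{tabular}{lccc}
Algorithms & GD bound \cite{src} & Minimax, $t\le d$ & Minimax, $t\ge d$\\ \hline
$E=1$, deterministic & $1/t$ & $1/t$ & $1/t$\\
$E=1$, randomized & $1/t$ & $1/t$ & $d^{1/3}/t^{4/3}$\\
$2\le E\le d$, either kind & $1/t$ & $1/t$ & $d^{E}/t^{E+1}$
\end{tabular}
\end{center}
In particular, a second gradient improves the deterministic rate from $t^{-1}$ to $t^{-3}$. The faster rates require Lipschitz Hessians, which \cite{src} does not assume. We show that without this assumption no deterministic algorithm improves on $1/t$, for any fixed $E$.

Our algorithms draw on Broyden's secant update \cite{broyden}, ellipsoidal state estimation \cite{schweppe}, and curvature estimation by dithering \cite{spall,ghaffari}. Our lower bounds use Gaussian conditioning as in matrix--vector query complexity \cite{simchowitz}, the van Trees method \cite{gill}, and a recursion of Lai and Wei \cite{laiwei}. Cube-root trade-offs between drift and noise are familiar from non-stationary stochastic optimization and pricing \cite{besbes,keskin}. In our setting the gradients are exact, and the newest sample plays the role of the noise.

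Section~\ref{sec:model} sets up the model. Section~\ref{sec:te} states the main theorem and specializes it to the two weighting schemes. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds, and Section~\ref{sec:conc} concludes.

\section{System Model}\label{sec:model}
Losses $f_1,f_2,\dots:\R^d\to\R$ arrive one per time step. For $\gamma\in(0,1]$, let $N_t=\sum_{j=0}^{t-1}\gamma^j$ and $\lambda_t=1/N_t$. The objective is
\begin{equation}\label{rec}
F_t=\lambda_t\sum_{i=1}^t\gamma^{t-i}f_i=(1-\lambda_t)F_{t-1}+\lambda_tf_t .
\end{equation}
Uniform weights correspond to $\gamma=1$ and discounted weights to $\gamma<1$. Since $N_s\le N_t\le N_s+t-s$ for $s\le t$,
\begin{equation}\label{lam}
\lambda_t\le\lambda_s\le\big(1+(t-s)\lambda_s\big)\lambda_t\le(1+t-s)\lambda_t .
\end{equation}

At time $t$, an \emph{algorithm with budget $E$} evaluates $\nabla F_t$ at up to $E$ adaptively chosen points of $\R^d$, and then outputs $w_t$. These gradients are its only access to the losses. It knows $\gamma$ and the constants in the assumptions below, and its memory and arithmetic are unrestricted. The stream is fixed before a randomized algorithm tosses its coins. We measure performance by
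\[
\TE(t)=\big(\Ex\|w_t-\ws_t\|^2\big)^{1/2},\qquad \mathrm{ATE}=\limsup_{t\to\infty}\TE(t).
\]
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The standard basis of $\R^d$ is $e_1,\dots,e_d$.

\section{Tracking Error Analysis}\label{sec:te}
Fix $0<\mu<L$, $C>0$ and $M\ge0$. We call a stream \emph{admissible} if it satisfies the following assumptions.
\begin{Ass}\label{a1} Each $f_t$ is $L$-smooth and $\mu$-strongly convex.\end{Ass}
\begin{Ass}\label{a2} The minimizer of each $f_t$ has norm at most $C$.\end{Ass}
\begin{Ass}\label{a3} Each $f_t$ is twice differentiable, and $\|\nabla^2f_t(x)-\nabla^2f_t(x')\|\le M\|x-x'\|$ for all $x,x'$.\end{Ass}
The first two are those of \cite{src}. The third holds for the quadratic losses simulated there, and for regularized logistic losses with bounded features. Throughout, $c$ and $K$ denote positive constants that may change from line to line and depend only on $(\mu,L,C,M,E)$.

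\begin{theorem}\label{main}
Let $1\le E\le d$, and consider either the deterministic or the randomized algorithms with budget $E$. Define
\[
\rho_t=\lambda_t\min\{1,d\lambda_t\}^{p},\qquad
p=\begin{cases}0,&E=1,\text{ deterministic},\\ 1/3,&E=1,\text{ randomized},\\ E,&E\ge2.\end{cases}
\]
\begin{enumerate}
\item[(a)] For every algorithm in the class and every $T\ge1$, there are an admissible stream of quadratic losses and a time $t\in(T,T+N_T]$ with $\TE(t)\ge c\rho_t$. There is also a single such stream on which $\TE(t)\ge c\rho_t$ for infinitely many $t$.
\item[(b)] Some algorithm in the class has $\TE(t)\le K\rho_t$ for all $t\ge1$, on every admissible stream.
\end{enumerate}
\end{theorem}

\subsection{Uniform Weights}
Here $\lambda_t=1/t$, and Theorem~\ref{main} gives the table in the Introduction. The rate of GD is optimal until about $d$ samples have arrived. Beyond that point, it remains optimal only among deterministic algorithms with $E=1$.

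\subsection{Discounted Weights}
Here $\lambda_t\to1-\gamma$, so
\[
\inf_{\text{algorithms}}\ \sup_{\text{admissible streams}}\mathrm{ATE}
=\Theta\big((1-\gamma)\min\{1,d(1-\gamma)\}^{p}\big).
\]
\begin{remark}
Fix integers $k\ge3$ and $d\ge k-1$, and let $\gamma\to1$. To guarantee a floor of $\mathcal{O}((1-\gamma)^k)$, Proposition~3 of \cite{src} prescribes order $\ln\frac1{1-\gamma}$ gradients per step. By Theorem~\ref{main}, the smallest sufficient budget is exactly $k-1$.
\end{remark}
\begin{remark}
Part (a) cannot extend to $E>d$, since $d+1$ gradients determine the minimizer of a quadratic.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
Let $h=(L+\mu)/2$ and $a=\frac{L-\mu}{6(L+\mu)}<\frac16$. We say that a stream is \emph{at rest} at time $T$ if $\nabla F_T(w)=hw$. This holds, for example, if $f_1=\dots=f_T=\frac h2\|w\|^2$. Fix an admissible quadratic prefix that is at rest at time $T$, and write
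\[
N=N_T,\qquad\lambda=\lambda_T,\qquad\varepsilon=aC\lambda/8 .
\]
In this section, ``step $j$'' means time $T+j$, and $g_j=\nabla F_{T+j}/h$. By Lemma~\ref{real} in the Appendix, for any $n\le N$, admissible quadratic losses can produce $g_j(w)=(I+\Delta_j)w-b_j$ for $j=1,\dots,n$, provided that
\begin{equation}\label{adm}
\Delta_0=0,\qquad\Delta_j=\Delta_j^\top,\qquad\|\Delta_j-\Delta_{j-1}\|\le a\lambda,\qquad\|b_j\|\le4\varepsilon .
\end{equation}

\subsection{General Budgets}
In about $d/(2E)$ steps, the Hessian can move by order $d\lambda$, while the algorithm can inspect only half of the directions. We then move the minimizer, and show that each gradient reduces the error by a factor of order $d\lambda$ at best.

\begin{prop}\label{lowE}
Let $1\le E\le d$. For every randomized algorithm with budget $E$, some admissible quadratic continuation has $\TE\ge c\lambda\min\{1,d\lambda\}^E$ at a step $m\le N$.
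\end{prop}
\begin{proof}
Let $m=\min\{\lceil d/(2E)\rceil,\lfloor N\rfloor\}$ and $\delta=am\lambda$, so that $c\min\{1,d\lambda\}\le\delta<1/6$. The number $d'=d-(m-1)E$ is at least $\max\{E,d/2\}$. Hence
\[
k_0\triangleq d-mE+1=d'-E+1\ge d'/E\ge d/(2E).
\]

\emph{The stream.} Let $\mathcal N$ be the space of $d\times(d+1)$ matrices whose left $d\times d$ block is symmetric, with the Frobenius inner product. Let $\Gamma=[G,g]$ be a standard Gaussian element of $\mathcal N$. Put $\tau=\delta/(12\sqrt d)$, $\ell=\varepsilon/\delta$, $\Pi=[I,0]$ and $A=\Pi+\tau\Gamma$. Set
\[
g_j(w)=w+\tfrac jm\tau Gw\quad(j<m),\qquad g_m(w)=A\begin{bmatrix}w\\ \ell\end{bmatrix}.
\]
Lemma~\ref{gauss}(i) gives $\Ex\|\Gamma\|\le3\sqrt d$, so the event $\mathcal A=\{\tau\|\Gamma\|\le\delta\}$ has probability at least $3/4$. On $\mathcal A$, condition \eqref{adm} holds and $\|A\|\le2$. We run the algorithm for every $\Gamma$, extending it arbitrarily to inadmissible answers.

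\emph{What the algorithm knows.} A query $x$ before step $m$ reveals the product of $A$ with $(x,0)$. A query at step $m$ reveals its product with $(x,\ell)$. For $0\le k\le E$, let $U_k\subset\R^{d+1}$ be the span of these vectors after $k$ queries of step $m$. Then $\dim U_k\le(m-1)E+k\le d$.

Each query is a function of the coins and the earlier answers. By successive Gaussian conditioning, the conditional law of $\Gamma$ at this point is therefore Gaussian, with covariance the orthogonal projector onto $\mathcal K=\{X\in\mathcal N:XU_k=0\}$. Thus, conditionally,
\begin{equation}\label{var0}
\operatorname{Var}(z^\top\Gamma v)\ge(z^\top Xv)^2/\|X\|_F^2\qquad\text{for all nonzero }X\in\mathcal K .
\end{equation}
Let $v\perp U_k$ be a unit vector, and let $z_\perp$ be the projection of $\Pi^\top z$ onto $U_k^\perp$. The matrix $X=\Pi(z_\perp v^\top+vz_\perp^\top)$ lies in $\mathcal K$. It satisfies $z^\top Xv\ge\|z_\perp\|^2$ and $\|X\|_F\le2\|z_\perp\|$. Hence
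\begin{equation}\label{var}
\operatorname{Var}(z^\top\Gamma v)\ge\|z_\perp\|^2/4 .
\end{equation}

\emph{Measuring progress.} Let $\sigma_k$ be the largest number in $[0,1]$ such that $\|Au\|\ge\sigma_k\|u\|$ on $U_k$. On $\mathcal A$ we have $\sigma_0\ge1/2$, because $U_0\subset\R^d\times\{0\}$. Put
\[
\theta=\frac1{8(E+1)},\qquad\omega=\theta\tau\sqrt{k_0/6},\qquad\text{so that }c\delta\le\omega\le1 .
\]
Consider a unit vector $u+\alpha v$, where $u\in U_k$ and $v\perp U_k$ is a unit vector, and let $r=\|A(u+\alpha v)\|$. On $\mathcal A$, we have $\sigma_k\le\sigma_k\|u\|+|\alpha|\le r+3|\alpha|$. Therefore
\begin{equation}\label{prog}
r\ge\omega|\alpha|\quad\Longrightarrow\quad r\ge\omega\sigma_k/4 .
\end{equation}

\emph{One query.} Let $k<E$. If $U_{k+1}=U_k$, then $\sigma_{k+1}=\sigma_k$. Otherwise, let $v$ be a unit vector in $U_{k+1}$ orthogonal to $U_k$. The space $W=(AU_k)^\perp\subset\R^d$ is already known, and $\dim W\ge k_0$.

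Suppose that $\tau\|\Gamma u\|\le\delta\|u\|$ on $U_k$. This event is also already known, and it contains $\mathcal A$. For unit vectors $z\in W$ and $u\in U_k$, we then have $|z^\top\Pi u|=\tau|z^\top\Gamma u|\le1/2$, so $\|z_\perp\|^2\ge3/4$. By \eqref{var}, the projection of $Av$ onto $W$ has conditional covariance of trace at least $\tau^2k_0/6$. By Lemma~\ref{gauss}(ii), its norm is at least $\omega$, except with probability $2\theta$. In that case the premise of \eqref{prog} holds for all $u$ and $\alpha$, so $\sigma_{k+1}\ge\omega\sigma_k/4$ on $\mathcal A$.

\emph{The output.} Let $w$ be the output at step $m$. Normalize $(w,\ell)$ and write it as $u+\alpha v$ as above, with $k=E$. The vectors $z$ with $\Pi^\top z\perp U_E$ form a space of dimension at least $k_0-1$. So by \eqref{var}, the conditional covariance of $\Gamma v$ has trace at least $(k_0-1)/4$. The trace is also at least $1$: apply \eqref{var0} to $X=zv^\top$, where $z$ is a unit vector of which $\Pi v$ is a multiple. Hence the trace is at least $k_0/5$. Lemma~\ref{gauss}(ii) now gives $r\ge\omega|\alpha|$, except with probability $2\theta$.

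Altogether, with probability at least $3/4-2\theta(E+1)=1/2$, the event $\mathcal A$ holds and
\[
2\|w-\ws_{T+m}\|\ge\|g_m(w)\|\ge\frac\ell2\Big(\frac\omega4\Big)^{E+1}\ge c\,\varepsilon\delta^E .
\]
So for some fixed $\Gamma\in\mathcal A$, this bound holds with probability at least $1/2$ over the coins.
\end{proof}

\subsection{A Single Gradient}
With one gradient, a surprising answer may come either from the curvature or from the newest sample. A deterministic algorithm cannot separate the two.

\begin{prop}\label{lowdet}
For every deterministic algorithm with $E=1$, some admissible quadratic continuation has $\TE\ge a\varepsilon/8$ at a step $j\le N$.
\end{prop}
\begin{proof}
Let $n=\lfloor N\rfloor\ge N/2$. Run the algorithm on $g_j(w)=w-s_j$, with $s_j=0$ for $j<n$, and let $x_j$ be its queries. The query $x_n$ does not depend on $s_n$, so we can choose $s_n\in\{\pm\varepsilon e_1\}$ with $\|x_n-s_n\|\ge\varepsilon$. Define
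\[
r=\max_{j\le n}\frac jn\|x_j-s_j\|\ge\varepsilon,\qquad
\theta_j=\frac{a\varepsilon j}{2rn},\qquad
\tilde g_j(w)=w-s_j+\theta_j(w-x_j).
\]
We have $\theta_j-\theta_{j-1}\le a\lambda$, $\theta_j\le a/2$ and $\theta_j\|x_j-s_j\|\le a\varepsilon/2$. Thus both $(g_j)$ and $(\tilde g_j)$ satisfy \eqref{adm}. Since $\tilde g_j(x_j)=g_j(x_j)$, the algorithm behaves identically on the two streams. Their minimizers differ by $\theta_j(x_j-s_j)/(1+\theta_j)$. At a step attaining $r$, this difference has norm at least $a\varepsilon/4$.
\end{proof}

A randomized algorithm can separate the two effects by dithering its query. However, an answer is informative about the curvature only to the extent that it leaves the current minimizer uncertain. Lemma~\ref{denoise} in the Appendix quantifies this trade-off.

\begin{prop}\label{lowrand}
For every randomized algorithm with $E=1$, some admissible quadratic continuation has $\TE\ge c\lambda\min\{1,d\lambda\}^{1/3}$ at a step $j\le N$.
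\end{prop}
\begin{proof}
If $d\lambda>1/64$, this follows from Proposition~\ref{lowE}. Otherwise let $n=\lceil d^{1/3}\lambda^{-2/3}\rceil$, so that $16d\le n\le2d^{1/3}\lambda^{-2/3}\le N$. Put
\[
\theta=\frac a{400},\qquad\sigma=\frac{\theta\varepsilon}{\sqrt d},\qquad
\tau=\theta\sqrt{6/n},\qquad\delta=5\tau\sqrt d .
\]
Then $n\delta^2=150\theta^2d\le a^2n^3\lambda^2$, so $\delta\le an\lambda<1/6$.

Draw $G$, $\nu_j$ and $\xi_j$ as in Lemma~\ref{denoise}. They satisfy $\|G\|\le5\sqrt d$, $\|\nu_j\|\le\pi\sqrt d$ and $\|\xi_j\|=1$. Set
\[
\Delta_j=\tfrac jn\tau G,\qquad g_j(w)=(I+\Delta_j)(w+\varepsilon\xi_j)-\sigma\nu_j .
\]
Every realization satisfies \eqref{adm}. We reveal $\xi_j$ to the algorithm once it has chosen its query $x_j$. The answer is then equivalent to
\[
Y_j=\frac{g_j(x_j)-x_j-\varepsilon\xi_j}{\sigma}=G(\bar v_j+\beta_j\xi_j)-\nu_j,
\qquad\bar v_j=\frac{j\tau}{n\sigma}x_j,\quad\beta_j=\frac jn\sqrt{\frac{6d}n}.
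\]
Here $\beta_j^2\le1/2$ and $\sum_j\beta_j^2\ge2d$. So Lemma~\ref{denoise} applies to the estimates $\hat\nu_j=(w_{T+j}+\varepsilon\xi_j)/\sigma$.

The minimizer at step $j$ is $-\varepsilon\xi_j+\sigma(I+\Delta_j)^{-1}\nu_j$, and $\|(I+\Delta_j)^{-1}-I\|\le2\delta$. Hence $(w_{T+j}-\ws_{T+j})/\sigma$ lies within $2\pi\delta\sqrt d$ of $\hat\nu_j-\nu_j$. Using $\|x+y\|^2\ge\frac12\|x\|^2-\|y\|^2$ and $\theta<1/2400$, we get
\[
\sum_{j=1}^n\Ex\|w_{T+j}-\ws_{T+j}\|^2
\ge\sigma^2d^2\Big(\frac1{336}-600\pi^2\theta^2\Big)\ge\frac{\theta^2\varepsilon^2d}{672}.
\]
So some realization of the stream has, at some step, $\TE^2\ge c\,\varepsilon^2d/n\ge c\lambda^2(d\lambda)^{2/3}$.
\end{proof}

Since $\rho_t$ is nonincreasing, Propositions~\ref{lowE}--\ref{lowrand} prove the first claim of Theorem~\ref{main}(a). Each applies to any fixed prefix at rest and produces a fixed continuation. By Lemma~\ref{real}, we can then return to rest and repeat, which proves the second claim.

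\subsection{Losses Without Lipschitz Hessians}
\begin{prop}
Let $d,E\ge1$. For every deterministic algorithm with budget $E$, some continuation satisfying Assumptions~\ref{a1} and~\ref{a2} has $\TE\ge c\lambda$ at a step $J\le N$.
\end{prop}
\begin{proof}
We alter only the first coordinate, so we may take $d=1$. Let $n=\lfloor N\rfloor$, and run the algorithm on $g_j(w)=w-j\varepsilon$ for $j\le n$. For some $J>n/2$, the interval $((J-1)\varepsilon,J\varepsilon)$ contains at most $2E$ of the queries. It therefore contains a query-free interval $(z_0-r_0,z_0+r_0)$ with $r_0=\varepsilon/(4E+2)$.

Let $\psi$ be $(a/4)$-Lipschitz and vanish outside this last interval. By Lemma~\ref{real}, we may use instead
\[
g_j(w)=w-j\varepsilon+\tfrac jJ\psi(w)\quad(j<J),\qquad g_J(w)=w-z_0+\psi(w).
\]
This changes no answer before step $J$.

We build $\psi$ during step $J$, starting from $0$ and treating the output as query number $E+1$. Let $s=a/(4E+4)$. After $k$ queries, we maintain that the current $g_J$ has root $z_k$ and that no query lies in $(z_k-r_k,z_k+r_k)$. Before answering the next query $x$, add $\pm s(r_k-|w-z_k|)_+$ to $\psi$, with the sign that moves the root away from $x$. The slopes of $g_J$ stay in $[1/2,2]$, so the root moves by between $sr_k/2$ and $2sr_k$. With $r_{k+1}=sr_k/2$, the new interval lies in the old one and excludes $x$. Later additions therefore change no earlier answer. The final error is at least $r_0(s/2)^{E+1}\ge c\lambda$.
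\end{proof}

\section{Matching Upper Bounds}\label{sec:upper}
Let $\kappa=L/\mu$, $q=1-1/\kappa$ and $\ws_0=0$. We use two facts from \cite{src}. First, the map $x\mapsto x-\nabla F_t(x)/L$ is a $q$-contraction. Second,
\[
\|\ws_t-\ws_{t-1}\|\le C'\lambda_t,\qquad C'=(1+\sqrt\kappa)\kappa C .
\]
Let $H_t=\nabla^2F_t(\ws_t)$. By \eqref{rec} and Assumption~\ref{a3},
\begin{align}
\|H_t-H_{t-1}\|&\le(L+MC')\lambda_t,\label{hdrift}\\
\|\nabla F_t(x)-\nabla F_t(x')-H_t(x-x')\|&\le Mr\|x-x'\|
\quad\text{if }\|x-\ws_t\|,\|x'-\ws_t\|\le r.\label{lin}
\end{align}
Put $R=2\kappa^2C'$. By \eqref{lam}, a sequence that starts at zero and obeys $\epsilon_t\le q\epsilon_{t-1}+2C'\lambda_t$ satisfies
\begin{equation}\label{gd}
\epsilon_t\le2C'\lambda_t\sum_{j\ge0}(1+j)q^j=R\lambda_t .
\end{equation}
In particular, the GD update $w_t=w_{t-1}-\nabla F_t(w_{t-1})/L$ with $w_0=0$ gives $\|w_t-\ws_t\|\le\|w_{t-1}-\ws_t\|\le R\lambda_t$. This proves Theorem~\ref{main}(b) for $p=0$.

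\subsection{Two or More Gradients}
To reach the exponent $p=E$, all $E$ gradients are used for Newton-type steps, and none is set aside for exploration. We instead displace the starting point, so that the first step itself runs close to the direction of least certain curvature.

The algorithm keeps an estimate $B_t$ of $H_t$ and an uncertainty matrix $\Sigma_t$. Let
\[
K_1=L+MC'+20MR,\qquad K_2=2(30K_1+5MR)/\mu .
\]
It runs GD before the first time $t_1$ with $\lambda_{t_1}\le1/(16d)$, or forever if there is none. It sets $B_{t_1}=0$ and $\Sigma_{t_1}=(17d)^2I$. At each $t\ge t_1$, it proceeds as follows.
\begin{enumerate}
\item Let $u$ be a unit top eigenvector of $\Sigma_t$, and set $x_1=w_{t-1}+4R\lambda_tu$.
\item If $K_2d\lambda_t>1/5$, set $x_2=w_{t-1}$ and obtain $w_t$ by the GD update. Otherwise call the step \emph{fast}, set $x_{k+1}=x_k-B_t^{-1}\nabla F_t(x_k)$ for $k=1,\dots,E$, and output $w_t=x_{E+1}$.
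\item With $v=x_1-x_2$ and $y=\nabla F_t(x_1)-\nabla F_t(x_2)$, set
\[
B_{t+1}=B_t+\frac{(y-B_tv)v^\top\Sigma_t}{v^\top\Sigma_tv},\qquad
\Sigma_{t+1}=\Big(1+\frac1{4d}\Big)\Big(\Sigma_t-\frac{\Sigma_tvv^\top\Sigma_t}{v^\top\Sigma_tv}\Big)+17d\,I .
\]
\end{enumerate}

\begin{prop}\label{upE}
For $E\ge2$, this deterministic algorithm has $\TE(t)\le K\lambda_t\min\{1,d\lambda_t\}^E$ for all $t$.
\end{prop}
\begin{proof}
Let $Z_t=(B_t-H_t)/(K_1\lambda_t)$ and $\Phi_t=\tr\Sigma_t+\frac d2\|\Sigma_t\|$. We show by induction on $t\ge t_1$ that
\begin{equation}\label{inv}
\|w_{t-1}-\ws_t\|\le R\lambda_t,\qquad Z_t^\top Z_t\preceq\Sigma_t,\qquad\Phi_t\le450d^3 .
\end{equation}
At $t_1$, these follow from \eqref{gd}, $N_{t_1}\le17d$ and $K_1\ge L$. Assume them at time $t$. Then $\|\Sigma_t\|\le900d^2$, so $\|B_t-H_t\|\le30K_1d\lambda_t$. Also, $\|x_1-\ws_t\|\le5R\lambda_t$.

\emph{The iterates.} In a fast step, $\|B_t-H_t\|\le\mu/2$, so $\|B_t^{-1}\|\le2/\mu$. By \eqref{lin}, $\|x_{k+1}-\ws_t\|\le K_2d\lambda_t\|x_k-\ws_t\|$ for each $k$. Hence $\|x_2-\ws_t\|\le R\lambda_t$, and
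\begin{equation}\label{fast}
\|w_t-\ws_t\|\le5R\lambda_t(K_2d\lambda_t)^E\le R\lambda_t/5 .
\end{equation}
Since $\lambda_t\le2\lambda_{t+1}$ and $C'\le R/2$, the first part of \eqref{inv} holds at $t+1$. If the step is not fast, then no earlier step was, and that part follows from \eqref{gd}.

In both cases, $\|v-4R\lambda_tu\|\le2R\lambda_t$. So $v\ne0$, its angle with $u$ is at most $\pi/6$, and
\begin{equation}\label{angle}
v^\top\Sigma_tv\ge\tfrac12\|\Sigma_t\|\,\|v\|^2 .
\end{equation}

\emph{The estimate.} Let $J=I-vv^\top\Sigma_t/(v^\top\Sigma_tv)$. Then
\[
B_{t+1}-H_{t+1}=(B_t-H_t)J+\frac{(y-H_tv)v^\top\Sigma_t}{v^\top\Sigma_tv}+(H_t-H_{t+1}).
\]
By \eqref{lin} and \eqref{angle}, the middle term has norm at most $10MR\lambda_t$. Together with \eqref{hdrift}, this gives $Z_{t+1}=(\lambda_t/\lambda_{t+1})Z_tJ+W$ with $\|W\|\le1$. By \eqref{lam}, $\lambda_t/\lambda_{t+1}\le1+\frac1{16d}$. Young's inequality then yields
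\[
Z_{t+1}^\top Z_{t+1}\preceq\Big(1+\frac1{16d}\Big)^3J^\top\Sigma_tJ+(1+16d)I\preceq\Sigma_{t+1},
\]
where we used $J^\top\Sigma_tJ=\Sigma_t-\Sigma_tvv^\top\Sigma_t/(v^\top\Sigma_tv)$.

\emph{The uncertainty.} By Cauchy--Schwarz and \eqref{angle}, $\|\Sigma_tv\|^2/(v^\top\Sigma_tv)\ge\|\Sigma_t\|/2$. Since $\tr\Sigma_t\le d\|\Sigma_t\|$,
\[
\tr\Sigma_{t+1}\le\tr\Sigma_t-\tfrac14\|\Sigma_t\|+17d^2,\qquad
\|\Sigma_{t+1}\|\le\Big(1+\frac1{4d}\Big)\|\Sigma_t\|+17d .
\]
Thus $\Phi_{t+1}\le\Phi_t-\frac18\|\Sigma_t\|+26d^2\le(1-\frac1{12d})\Phi_t+26d^2\le450d^3$, which completes the induction.

For fast steps, the proposition follows from \eqref{fast}. At all other times $d\lambda_t\ge c$, and it follows from \eqref{gd}.
\end{proof}

\subsection{A Single Gradient}
Here the queries follow GD with a random dither, and the learned curvature is used only to correct the output. Let $u_t$ be independent and uniform on $\{\pm e_1,\dots,\pm e_d\}$. Starting from $x_0=y_0=0$, set
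\[
x_t=x_{t-1}-y_{t-1}/L+C'\lambda_tu_t,\qquad y_t=\nabla F_t(x_t),\qquad
\widehat H_t=\frac d{C'\lambda_t}\,y_tu_t^\top .
\]
Put $\delta_t=(d\lambda_t)^{1/3}$ and $\eta_t=\delta_t^2/d$, so that $\lambda_t=\eta_t\delta_t$. Let $t_2$ be the first time with $\delta_{t_2}\le c_2$, or $\infty$ if there is none. The constant $c_2\le1/(8\kappa)$ is chosen below. Set $\Theta_t=0$ for $t\le t_2$, and
\[
\Theta_t=\Theta_{t-1}-\frac{\eta_t}L\big(\widehat H_t\Theta_{t-1}-I\big)\qquad(t>t_2).
\]
The output at every time $t$ is $w_t=x_t-\Theta_{t-d}\,y_t$.

\begin{prop}\label{up1}
This algorithm has $\TE(t)\le K\lambda_t\min\{1,d\lambda_t\}^{1/3}$ for all $t$.
\end{prop}
\begin{proof}
By \eqref{gd}, $\|x_t-\ws_t\|\le R\lambda_t$ surely, and so $\|y_t\|\le LR\lambda_t$. For $t\le t_2+d$, we have $w_t=x_t$ and $N_t\le Kd$, which gives the claim at those times.

\emph{Accuracy in a fixed direction.} Fix a unit vector $b$, and let $m_t=\Ex\|(\Theta_t-H_t^{-1})b\|^2$. We claim that
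\begin{equation}\label{mt}
m_t\le K\delta_t^2\qquad(t\ge t_2).
\end{equation}
Let $t>t_2$, $\theta=\Theta_{t-1}b$ and $z=\theta-H_t^{-1}b$. Write $\Ex_t$ for expectation over $u_t$ alone. By \eqref{lin}, $y_t$ is within $K\lambda_t^2$ of $H_t(x_t-\ws_t)$. Since $\Ex_tu_t=0$ and $\Ex_tu_tu_t^\top=I/d$,
\[
\|\Ex_t\widehat H_t\theta-H_t\theta\|\le K\sqrt d\,\lambda_t\|\theta\|\le K\delta_t^2\|\theta\|,
\qquad\Ex_t\|\widehat H_t\theta\|^2\le Kd\|\theta\|^2 .
\]
We expand the square and use $H_t\succeq\mu I$, $\|\theta\|\le\|z\|+1/\mu$ and $d\eta_t=\delta_t^2$ to obtain
\[
\Ex_t\|(\Theta_t-H_t^{-1})b\|^2\le(1-2\eta_t/\kappa)\|z\|^2+K\eta_t\delta_t^2(1+\|z\|^2).
\]
This $K$ does not depend on $c_2$, and we choose $c_2$ so that $Kc_2^2\le1/\kappa$.

By \eqref{hdrift}, $\|H_t^{-1}-H_{t-1}^{-1}\|\le K\eta_t\delta_t$. Young's inequality gives $\Ex\|z\|^2\le(1+\frac{\eta_t}{2\kappa})m_{t-1}+K\eta_t\delta_t^2$. Therefore $m_t\le(1-\frac{\eta_t}{2\kappa})m_{t-1}+K\eta_t\delta_t^2$. Since $\delta_{t-1}^2/\delta_t^2\le1+2\lambda_t\le1+\frac{\eta_t}{4\kappa}$, it follows that
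\[
\frac{m_t}{\delta_t^2}\le\Big(1-\frac{\eta_t}{4\kappa}\Big)\frac{m_{t-1}}{\delta_{t-1}^2}+K\eta_t .
\]
As $m_{t_2}\le\mu^{-2}$ and $\delta_{t_2}\ge c_2/2$, this proves \eqref{mt}.

\emph{Decoupling.} Let $s=t-d>t_2$, so that $\lambda_s\le2\lambda_t$ by \eqref{lam}. Restart the query recursion from $\tilde x_s=\ws_s$ with the same dithers, and let $\tilde y=\nabla F_t(\tilde x_t)$. Then $\tilde y$ depends only on $u_{s+1},\dots,u_t$, so it is independent of $Z=\Theta_s-H_s^{-1}$. By \eqref{gd} and contraction, $\|\tilde y\|\le LR\lambda_t$ and $\|y_t-\tilde y\|\le LRq^d\lambda_s$. Now write
\[
w_t-\ws_t=(x_t-\ws_t-H_t^{-1}y_t)+(H_t^{-1}-H_s^{-1})y_t-Z\tilde y-Z(y_t-\tilde y).
\]
By \eqref{lin} and \eqref{hdrift}, the first two terms have norm at most $Kd\lambda_t^2\le K\delta_t\lambda_t$. By \eqref{mt} and independence, the third has root mean square at most $K\delta_t\lambda_t$. The same bound holds for the fourth, because $\Ex\|Z\|_F^2\le Kd\delta_s^2$ and $\sqrt d\,q^d\le K$.
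\end{proof}

Propositions~\ref{upE} and~\ref{up1} complete the proof of Theorem~\ref{main}(b).

\section{Conclusion}\label{sec:conc}
We determined the minimax TE for uniformly weighted and discounted streams, jointly in the effective memory $N_t$ and the dimension $d$, for every fixed budget $E\le d$. Once the memory exceeds the dimension, learning the curvature moves the budget from the constant into the exponent of the rate. The exception is a deterministic agent with one gradient per step, for which GD is order-optimal. We have not optimized the dependence of the constants on $L/\mu$ or $E$. The optimal rate for non-quadratic losses with $E>d$ remains open.

\appendix
For a Lipschitz gradient field $\phi$, define the norm $|\phi|=\max\{\operatorname{Lip}(\phi),\|\phi(0)\|/C\}$.

\begin{lemma}\label{real}
Let a stream be at rest at time $T$, and let $n\le N_T$. Let $\phi_0=0,\phi_1,\dots,\phi_n$ be gradient fields with $|\phi_j-\phi_{j-1}|\le a\lambda_T$. Then the stream can be continued by losses satisfying Assumptions~\ref{a1} and~\ref{a2} so that $\nabla F_{T+j}(w)=h(w+\phi_j(w))$ for $j\le n$, and so that it is later at rest again. If the $\phi_j$ are affine, these losses are quadratic.
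\end{lemma}
\begin{proof}
By \eqref{rec}, we must take $\nabla f_{T+j}(w)=h(w+\psi(w))$ with $\psi=\phi_{j-1}+(\phi_j-\phi_{j-1})/\lambda_{T+j}$. Since $|\phi_{j-1}|\le a$ and $\lambda_{T+j}\ge\lambda_T/2$, we have $|\psi|\le3a$. Assumption~\ref{a1} follows from $\mu\le h(1-3a)$ and $h(1+3a)\le L$. The minimizer has norm at most $3aC/(1-3a)\le C$.

To return to rest, continue with the fields $s_t\phi_n$, where $s_{T+n}=1$ and $s_t=\max\{0,s_{t-1}-\lambda_t\}$. The corresponding $\psi$ has $|\psi|\le2a$. Finally, $s_t$ reaches $0$ because $\sum_t\lambda_t=\infty$.
\end{proof}

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices with the Frobenius inner product, and let $D=d(d+1)/2$ be its dimension.

\begin{lemma}\label{gauss}
(i) A standard Gaussian element $G$ of $\mathbb S$ has $\Ex\|G\|\le2\sqrt d$.
(ii) If a Gaussian vector $Y$, with any mean, has covariance of trace at least $s^2>0$, then $\Pr(\|Y\|<\theta s)\le2\theta$ for all $\theta>0$.
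\end{lemma}
\begin{proof}
(i) Write $G=(X+X^\top)/2$, where $X$ has independent $N(0,1)$ entries. Gordon's theorem \cite[Thm.~5.32]{vershynin} states that $\Ex\|X\|\le2\sqrt d$.

(ii) Let $s_i^2$ be the eigenvalues of the covariance. Then $\Ex\exp(-\|Y\|^2/(2\theta^2s^2))\le\prod_i(1+s_i^2/(\theta^2s^2))^{-1/2}\le\theta$. Markov's inequality bounds the probability by $e^{1/2}\theta$.
\end{proof}

\begin{lemma}\label{denoise}
There is a random $G\in\mathbb S$ with $\|G\|\le5\sqrt d$ and the following property. Let $\nu_1,\dots,\nu_n$ have density $p_1(\nu)=\prod_i\pi^{-1}\cos^2(\nu^{(i)}/2)$ on $[-\pi,\pi]^d$. Let $\xi_1,\dots,\xi_n$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$, and let all these variables and $G$ be independent. Fix numbers $\beta_j$ with $\beta_j^2\le1/2$ and $\sum_j\beta_j^2\ge2d$.

In round $j$, a possibly randomized agent chooses $\bar v_j\in\R^d$ from its past observations. It then observes $\xi_j$ and $Y_j=Gv_j-\nu_j$, where $v_j=\bar v_j+\beta_j\xi_j$, and reports $\hat\nu_j$. Every such agent has
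\[
\sum_{j=1}^n\Ex\|\hat\nu_j-\nu_j\|^2\ge d^2/168 .
\]
\end{lemma}
\begin{proof}
We may assume that the left side is finite and, by conditioning on the coins, that the agent is deterministic.

\emph{The prior.} Let $\chi(G)=\min\{1,(5\sqrt d-\|G\|)_+\}$, which is $1$-Lipschitz on $\mathbb S$. Let $G$ have density $p_0$ proportional to $\chi^2$ times the standard Gaussian density. By Lemma~\ref{gauss}(i), $\chi=1$ with Gaussian probability at least $1/2$. So the score $S_0=\nabla\ln p_0(G)=-G+2\nabla\chi/\chi$ satisfies
\[
\Ex\|S_0\|_F^2\le2(2D+8)\le20D .
\]
The noise score $\psi_j=\nabla\ln p_1(\nu_j)$ has coordinates $-\tan(\nu_j^{(i)}/2)$. It has mean zero and covariance $I$.

For $v\in\R^d$, let $\mathcal L_v:\mathbb S\to\R^d$ be the map $X\mapsto Xv$, and let $\mathcal X_v=\mathcal L_v^*\mathcal L_v$. Since $\langle X,\mathcal X_vX\rangle=\|Xv\|^2$,
\[
\mathcal X_v\preceq\|v\|^2I,\qquad\sum_i\mathcal X_{e_i}=I,\qquad
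\mathcal X_{v+v'}+\mathcal X_{v-v'}\succeq2\mathcal X_{v'} .
\]
Write $\mathcal L_j$ and $\mathcal X_j$ for $v=v_j$, and define
\[
P_j=I+\sum_{i\le j}\mathcal X_i,\qquad\ell_j=\tr(P_j^{-1}\mathcal X_j)\le d,\qquad
\Lambda=\sum_{j=1}^n\Ex\ell_j,\qquad S_j=S_0+\sum_{i\le j}\mathcal L_i^*\psi_i .
\]

\emph{Step 1: $\Lambda\ge D/2$.} Since $P_j\preceq P_n$, we have $\Lambda\ge\Ex\tr(P_n^{-1}(P_n-I))=D-\Ex\tr P_n^{-1}$.

Next, fix the past before round $j$, and let $P=P_{j-1}$. The function
\[
\varphi(\mathcal X)=\tr\big((P+\mathcal X)^{-1}\mathcal X\big)=D-\tr\big((P+\mathcal X)^{-1}P\big)
\]
is subadditive on positive semidefinite operators by the first formula, and monotone by the second. For a unit vector $\xi$, we also have $2\beta_j^2\mathcal X_\xi\preceq I\preceq P$. Hence
\[
\varphi(\mathcal X_{\bar v_j+\beta_j\xi})+\varphi(\mathcal X_{\bar v_j-\beta_j\xi})
\ge\varphi(2\beta_j^2\mathcal X_\xi)\ge\beta_j^2\tr(P^{-1}\mathcal X_\xi).
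\]
Averaging over $\xi$ gives $\Ex\ell_j\ge\beta_j^2\,\Ex\tr P_n^{-1}/(2d)$. Thus $\Lambda\ge\Ex\tr P_n^{-1}$, and adding the two bounds gives $2\Lambda\ge D$.

\emph{Step 2: the size of the score.} Let $Q_j=\langle S_j,P_j^{-1}S_j\rangle$. The vector $\psi_j$ is independent of $(S_{j-1},P_j,v_j)$, so
\[
\Ex Q_j=\Ex\langle S_{j-1},P_j^{-1}S_{j-1}\rangle+\Ex\ell_j<\infty .
\]
Multiplying by $P_j$ on both sides shows that $P_{j-1}^{-1}-P_j^{-1}\succeq P_j^{-1}\mathcal X_jP_j^{-1}$. Therefore
\[
\Ex\|\mathcal L_jP_j^{-1}S_{j-1}\|^2\le\Ex Q_{j-1}-\Ex Q_j+\Ex\ell_j .
\]
Replacing $S_{j-1}$ by $S_j$ adds $\Ex\|\mathcal L_jP_j^{-1}\mathcal L_j^*\|_F^2$ to the left side. This is at most $\Ex\ell_j$, because that matrix has trace $\ell_j$ and eigenvalues in $[0,1]$. Summing over $j$ and using Step 1,
\begin{equation}\label{score}
\sum_{j=1}^n\Ex\|\mathcal L_jP_j^{-1}S_j\|^2\le20D+2\Lambda\le42\Lambda .
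\end{equation}

\emph{Step 3: integration by parts.} Given the observations through round $j$, the density of $G$ is proportional to $p_0(G)\prod_{i\le j}p_1(Gv_i-Y_i)$. This function is Lipschitz and compactly supported, and its score is $S_j$. The vector field
\[
G\mapsto P_j^{-1}\mathcal L_j^*(\hat\nu_j-\nu_j)=P_j^{-1}\mathcal L_j^*(\hat\nu_j+Y_j-\mathcal L_jG)
\]
is affine, with divergence $-\ell_j$. Integrating by parts and then averaging over the observations gives
\[
\Ex\langle\hat\nu_j-\nu_j,\mathcal L_jP_j^{-1}S_j\rangle=\Ex\ell_j .
\]
We sum over $j$ and apply Cauchy--Schwarz with \eqref{score}. This yields $\sum_j\Ex\|\hat\nu_j-\nu_j\|^2\ge\Lambda/42\ge D/84\ge d^2/168$.
\end{proof}

\end{document}
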